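\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\Sel}{\mathcal{S}_\lambda}
\newcommand{\ZME}{Z_{\mathrm{ME}}}
\newcommand{\bR}{\hat{\beta}_{\mathrm{R}}}

\title{\bfseries A Short Proof of the Asymptotic Normality of the Modified Egger Intercept Test in Two-Sample Mendelian Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The modified Egger intercept (MEI) test of \citet{ma2026mei} detects directional or correlated pleiotropy in two-sample Mendelian randomization while correcting for measurement error and winner's curse. Its validity rests on a theorem stating that the test statistic is asymptotically standard normal under the null hypothesis, even with many weak instruments. The existing proof replaces three estimated quantities one after another and imports several results on the rerandomized inverse-variance weighted estimator. In this article, we give a shorter, self-contained proof of the full theorem. A linear change of coordinates writes the statistic as a self-normalized projection of a sum of independent bivariate vectors, whose covariance is well conditioned at every instrument strength. One leverage bound then gives both the normal limit and the validity of the estimated variance. The required properties of the Rao--Blackwellized effect estimates are derived from the fact that their error is the score of the post-selection density.
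\end{abstract}

\section{Introduction}

Mendelian randomization (MR) studies the causal effect of an exposure on an outcome by using single nucleotide polymorphisms (SNPs) as instrumental variables \citep{didelez2007}. In the two-sample design, the data are estimated SNP effects from two independent genome-wide association studies (GWASs), and they are commonly pooled by the inverse-variance weighted (IVW) method \citep{burgess2013}. This method can be biased when SNPs reach the outcome by routes other than the exposure, which is known as horizontal pleiotropy. The intercept of Egger regression is a standard diagnostic for this problem \citep{bowden2015}. However, the intercept is itself biased by measurement error in the SNP--exposure effects \citep{bowden2016} and by the winner's curse that follows from selecting SNPs on the same data.

Several corrections are available. \citet{ye2021} removed the measurement error bias of the IVW estimator under many weak instruments. \citet{ma2023} also removed the winner's curse with the rerandomized IVW (RIVW) estimator, which combines randomized selection with Rao--Blackwellization; see \citet{tian2018} for randomized selection in general. \citet{liu2026} weakened the conditions required by the RIVW estimator, and \citet{su2026} developed a corresponding Egger slope estimator. On this basis, \citet{ma2026mei} proposed the modified Egger intercept (MEI) test and proved that its statistic is asymptotically standard normal under the null hypothesis.

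To our knowledge, theirs is the only proof of this result. Its difficulty is that the average instrument strength may tend to zero or to infinity, and the instrument effects may be widely spread or nearly equal. The order of the variance depends on all these features, and the proof compares each error term with that variance separately. It also takes variance bounds, moment bounds and the convergence rate of the RIVW estimator from \citet{liu2026}.

In this article, we first change coordinates so that the variance is of order one in all these cases. We then prove the theorem in four short steps, supported by one lemma about a single SNP. No result from the MR literature is assumed. Apart from elementary inequalities, the proof uses only Lyapunov's central limit theorem and Slutsky's theorem.

\section{Notation and assumptions}
\label{sec:notation}

For $j=1,\ldots,p$, let $\gamma_j$ and $\beta\gamma_j+\alpha_j$ be the effects of the $j$th SNP on the exposure and the outcome. Here $\beta$ is the fixed causal effect, $\gamma_j$ is nonrandom, and $\alpha_j$ is a random pleiotropic effect. The two GWASs report estimates $\hat\gamma_j$ and $\hat\Gamma_j$ of the SNP effects, with known standard errors $\sigma_{X_j}$ and $\sigma_{Y_j}$. Every quantity except $\beta$ may change along the asymptotic sequence. The letter $C$ denotes a positive constant that does not depend on $j$ or on the position in that sequence, and its value may differ between occurrences. We work under the assumptions of \citet{ma2026mei}, with their numbering.

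\begin{assumption}\label{as:size}
The two GWAS sample sizes tend to infinity at the same rate, and $p\to\infty$.
\end{assumption}

\begin{assumption}\label{as:normal}
Given $\alpha_1,\ldots,\alpha_p$, the $2p$ estimates are independent, with
$\hat\gamma_j\sim N(\gamma_j,\sigma_{X_j}^2)$ and
$\hat\Gamma_j\sim N(\beta\gamma_j+\alpha_j,\sigma_{Y_j}^2)$.
For some $\nu\to0$, all $\sigma_{X_j}$ and $\sigma_{Y_j}$ lie in $[\nu/C,\,C\nu]$.
\end{assumption}

\begin{assumption}\label{as:pleio}
The $\alpha_j$ are independent, with variance $\tau_\alpha^2\le C\nu^2$ and $E|\alpha_j|^3\le C\nu^3$.
\end{assumption}

The null hypothesis $H_0$ excludes directional and correlated pleiotropy. As in the original proof, this means that $E(\alpha_j)=0$ for each $j$, whatever the value of $\gamma_j$.

The last condition of Assumption~\ref{as:pleio} is worded as a ``bounded third moment'' by \citet{ma2026mei}. We state it on the scale $\nu$, which is how their Web Appendix~C uses it. This reading is the appropriate one: Appendix~\ref{app:third} shows that the theorem would be false if only $E|\alpha_j|^3\le C$ were required.

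\section{Review of the MEI test}
\label{sec:review}

Let $Z_1,\ldots,Z_p$ be independent $N(0,\eta^2)$ variables, generated independently of everything else, with $\eta$ bounded away from zero and infinity. For a threshold $\lambda>0$, which may be fixed or varying, the selected set is
\[
\Sel=\{j:|\hat\gamma_j/\sigma_{X_j}+Z_j|>\lambda\}.
\]
Unless indicated otherwise, sums and maxima run over $j\in\Sel$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $A_\pm=(\pm\lambda-z)/\eta$. The probability of selection given $\hat\gamma_j/\sigma_{X_j}=z$, and its derivatives, are
\[
q(z)=1-\Phi(A_+)+\Phi(A_-),\quad
q'(z)=\frac{\phi(A_+)-\phi(A_-)}{\eta},\quad
q''(z)=\frac{A_+\phi(A_+)-A_-\phi(A_-)}{\eta^2}.
\]
With these functions evaluated at $z=\hat\gamma_j/\sigma_{X_j}$, the Rao--Blackwellized estimator of \citet{ma2023} and its variance estimator are
\begin{equation}\label{eq:rb}
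\hat\gamma_{j,\mathrm{RB}}=\hat\gamma_j-\sigma_{X_j}\frac{q'}{q},
\qquad
\hat\sigma^2_{X_j,\mathrm{RB}}=\sigma_{X_j}^2\left\{1-\frac{q''}{q}+\Big(\frac{q'}{q}\Big)^2\right\}.
\end{equation}
We abbreviate $x_j=\hat\gamma_{j,\mathrm{RB}}$, $s_j=\hat\sigma^2_{X_j,\mathrm{RB}}$, $y_j=\hat\Gamma_j$ and $w_j=\sigma_{Y_j}^{-2}$, and define
\begin{gather*}
\hat\theta=\sum w_j(x_j^2-s_j),\qquad
\hat T=\sum w_jx_j,\qquad
R=\sum w_j^2s_jy_j,\\
\xi_j(b)=y_j-bx_j,\qquad
\omega_j(b)=x_jy_j-b(x_j^2-s_j).
\end{gather*}
The RIVW estimator is $\bR=\hat\theta^{-1}\sum w_jx_jy_j$, and the MEI statistic is
\begin{equation}\label{eq:Z}
\ZME=\frac{\hat\Lambda_{\mathrm{R,C}}}{\hat V_{\mathrm{R,C}}^{1/2}}
=\frac{\hat\theta\sum w_jy_j-\hat T\sum w_jx_jy_j+R}
{\big[\sum w_j^2\{\hat\theta\,\xi_j(\bR)-\hat T\omega_j(\bR)\}^2\big]^{1/2}}.
\end{equation}
It may be given any value when a denominator is zero, since the proof shows that this event has probability tending to zero.

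\section{Methods}

\subsection{A bivariate representation of the MEI statistic}
\label{sec:rep}

Dividing all SNP effects, estimates and standard errors by $\nu$ changes neither $\Sel$ nor $\ZME$. We therefore take $\nu=1$, so that $w_j$ and $\sigma_{X_j}$ lie in $[1/C,C]$. Let $m=p_\lambda=|\Sel|$ and
\[
\bar\gamma=\frac1m\sum\gamma_j,\qquad
g_j=\gamma_j-\bar\gamma,\qquad
d=\Big(1+\frac1m\sum g_j^2\Big)^{1/2}.
\]
The quantity $d$ is the order of the spread of the $x_j$, with the constant $1$ accounting for measurement error. Centering the instrument at $\bar\gamma$ and scaling it by $d$ leads to
\begin{equation}\label{eq:Psi}
\Psi_j(b)=\frac{w_j}{\sqrt m}
\begin{pmatrix}\xi_j(b)\\ \{\omega_j(b)-\bar\gamma\,\xi_j(b)\}/d\end{pmatrix},
\qquad
\hat c=\begin{pmatrix}\hat\theta-\bar\gamma\hat T\\ -d\,\hat T\end{pmatrix}.
\end{equation}
Then $\sqrt m\,\hat c^\top\Psi_j(b)=w_j\{\hat\theta\,\xi_j(b)-\hat T\omega_j(b)\}$. The sum of these terms does not depend on $b$, because the coefficient of $b$ is $-\hat\theta\hat T+\hat T\hat\theta=0$. The numerator of \eqref{eq:Z} contains this sum at $b=0$. Evaluating it at $b=\beta$ instead gives the exact identity
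\begin{equation}\label{eq:rep}
\ZME=\frac{\hat c^\top\sum\Psi_j(\beta)+R/\sqrt m}
{\big[\sum\{\hat c^\top\Psi_j(\bR)\}^2\big]^{1/2}}.
\end{equation}
We will see that $\sum\Psi_j(\beta)$ has variance of order one in every direction. Consequently, it does not matter where $\hat c$ points, provided that its direction is asymptotically nonrandom given $\Sel$.

The last assumption prevents one SNP from dominating the spread of the selected effects.

\begin{assumption}\label{as:dom}
The ratio $\varepsilon=\max g_j^2\big/\sum g_j^2$ satisfies $\varepsilon\xrightarrow{p}0$.
\end{assumption}

With $\kappa_\lambda=p_\lambda^{-1}\sum\gamma_j^2/\sigma_{X_j}^2$ denoting the average instrument strength, Theorem~1 of \citet{ma2026mei} reads as follows.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:size}--\ref{as:dom} and $H_0$ hold. If $p_\lambda\xrightarrow{p}\infty$ and $\kappa_\lambda\sqrt{p_\lambda}\xrightarrow{p}\infty$, then
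\[
\ZME\xrightarrow{d}N(0,1).
\]
\end{theorem}

Appendix~\ref{app:rb} proves the single-SNP lemma, and Appendix~\ref{app:proof} deduces the theorem from it and from \eqref{eq:rep}.

\subsection{Relation to earlier arguments}

We keep the leading term identified by \citet{ma2026mei}, their use of third moments, and their idea of bounding the variance from below through the outcome noise. They also center the effects at $\bar\gamma$ when checking Lyapunov's condition. The difference is that we center and rescale the estimating functions themselves, before bounding anything. This removes three parts of their argument. First, the variance lower bound follows directly from $\sum g_j=0$, with no completion of squares and no two-sided bounds for individual summands. Second, the errors in $\hat\theta$ and $\hat T$ become one relative error in $\hat c$, which serves both the numerator and the denominator. Third, $\bR$ is replaced by $\beta$ in all directions at once, so the products of its error with the other two errors, and the sum $\sum\gamma_j^4$ needed to control them, never arise.

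The tools are classical. Standardizing a regression design and bounding its largest leverage goes back to \citet{eicker1963} and \citet{huber1973}. \citet{martsynyuk2007} proved Studentized multivariate limit theorems for errors-in-variables regression. Those results assume identically distributed errors and a design whose mean converges and whose mean square does not vanish, so they do not cover Theorem~\ref{thm:main}.

In Lemma~\ref{lem:rb}, the unbiasedness statements and the independent Gaussian component behind them are due to \citet{ma2023}. \citet{liu2026} obtained two-sided variance bounds, and derived moment bounds from an orthogonal Gaussian representation; our upper bounds use the same idea. The expression of the score of a convolution as a conditional mean is standard \citep{blachman1965,efron2011}. Here the score also gives an explicit lower bound on the variance, from the value of a density at one point.

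\section{Discussion}

In the coordinates \eqref{eq:Psi}, the MEI statistic is an ordinary self-normalized sum up to negligible errors, and weak and strong instruments are covered by the same calculation.

The proof also shows how Assumption~\ref{as:dom} can be varied. It enters only through the leverage bound \eqref{eq:lev}. In the notation of Appendix~\ref{app:proof}, that bound remains true with $\varepsilon$ replaced by $r\max g_j^2/\sqrt m$, because $d\ge1$ and $r\kappa/K^2=1/\sqrt m$. Hence Theorem~\ref{thm:main} still holds if Assumption~\ref{as:dom} is replaced by $\max|\gamma_j-\bar\gamma|=O_P(\nu p_\lambda^{1/4})$ on the original scale. This includes equal instrument effects, for which $\varepsilon$ is undefined.

The limitations of the model remain. Assumption~\ref{as:normal} requires non-overlapping samples and an allele coding chosen independently of the estimation errors. We make no claim about codings based on the observed signs of the $\hat\gamma_j$, or about the combined test of \citet{ma2026mei}.

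\appendix

\section{Properties of the Rao--Blackwellized estimator}
\label{app:rb}

Define the errors $e_j=x_j-\gamma_j$ and $h_j=e_j^2-s_j$.

\begin{lemma}[Post-selection moments]\label{lem:rb}
Let $\hat\gamma_j\sim N(\gamma_j,\sigma_{X_j}^2)$. Conditionally on $j\in\Sel$,
\[
Ee_j=Eh_j=0,\qquad
E|e_j|^3\le C\sigma_{X_j}^3,\qquad
E|h_j|^3\le C\sigma_{X_j}^6,\qquad
Ee_j^2\ge\frac{\sigma_{X_j}^2}{2\pi},
\]
where $C$ depends only on a lower bound for $\eta$.
\end{lemma}

\begin{proof}
Drop the index $j$ and rescale so that $\sigma_X=1$. Given selection, $\hat\gamma$ has density
$f(z)=\phi(z-\gamma)q(z)/q_0$, where $q_0$ is the unconditional probability of selection. By \eqref{eq:rb}, $e=-(\log f)'(\hat\gamma)$ and $s=-(\log f)''(\hat\gamma)$. Therefore
\begin{equation}\label{eq:score}
e=-\frac{f'(\hat\gamma)}{f(\hat\gamma)},\qquad h=\frac{f''(\hat\gamma)}{f(\hat\gamma)}.
\end{equation}

Regressing $\hat\gamma$ on $\hat\gamma+Z$ gives $\hat\gamma=M+\zeta$, where $M$ is a function of $\hat\gamma+Z$, and $\zeta\sim N(0,\sigma_0^2)$ is independent of $\hat\gamma+Z$, with $\sigma_0^2=\eta^2/(1+\eta^2)$. Selection depends only on $\hat\gamma+Z$, so it changes only the law of $M$. Thus $f(z)=E[\sigma_0^{-1}\phi\{(z-M)/\sigma_0\}]$, with expectations now conditional on selection. Differentiating under the expectation and applying Bayes' formula to \eqref{eq:score}, we get
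\[
e=E(\zeta\mid\hat\gamma)/\sigma_0^2,\qquad
h=E(\zeta^2-\sigma_0^2\mid\hat\gamma)/\sigma_0^4 .
\]
Both have mean zero, and Jensen's inequality bounds their third absolute moments.

For the lower bound, we may assume $\gamma\ge0$ by symmetry. Put $\bar\Phi=1-\Phi$,
$a=\max(\lambda-\gamma,0)/(1+\eta^2)$ and $u=a\sqrt{1+\eta^2}$. Then
\[
q_0\le2\bar\Phi(u),\qquad q(\gamma+a)\ge\bar\Phi(\eta a).
\]
The first inequality is trivial if $u=0$. Otherwise $\bar\Phi(u)$ is the probability that $\hat\gamma+Z>\lambda$, which is the larger of the two tails. The second inequality holds because $\lambda-\gamma-a\le\eta^2a$. The Mills ratio $\bar\Phi(z)/\phi(z)=\int_0^\infty\exp(-zt-t^2/2)\,dt$ is decreasing, and $\eta a\le u$. Since $f$ vanishes at $\pm\infty$, \eqref{eq:score} gives
\[
E|e|=\int|f'|\ \ge\ 2f(\gamma+a)
\ \ge\ \phi(a)\frac{\bar\Phi(\eta a)}{\bar\Phi(u)}
\ \ge\ \phi(a)\frac{\phi(\eta a)}{\phi(u)}=\frac1{\sqrt{2\pi}}.
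\]
Hence $Ee^2\ge(E|e|)^2\ge1/(2\pi)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

We keep $\nu=1$ and the notation of Section~\ref{sec:rep}. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_3=(E|\cdot|^3)^{1/3}$. Let
\[
\kappa=\frac1m\sum\gamma_j^2,\qquad
K=\sqrt{1+\kappa}=\sqrt{\bar\gamma^2+d^2},\qquad
r=\frac{K^2}{\kappa\sqrt m}=\frac1{\sqrt m}+\frac1{\kappa\sqrt m}.
\]
Since $\kappa/\kappa_\lambda\in[1/C,C]$, the hypotheses give $r+\varepsilon\xrightarrow{p}0$.

It suffices to prove the theorem conditionally on $\Sel=S$, for every nonrandom sequence of sets $S$ along which $r+\varepsilon\to0$. To see this, index the asymptotic sequence by $n$ and choose $a_n\to0$ with $P(r+\varepsilon\le a_n)\to1$. Fix $z$. Among the finitely many sets with $r+\varepsilon\le a_n$, take one that maximizes $|P(\ZME\le z\mid\Sel=S)-\Phi(z)|$. The conditional result makes this maximum tend to zero, and averaging over $\Sel$ gives $P(\ZME\le z)\to\Phi(z)$.

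From now on we condition on such a sequence. Selection acts on each SNP separately, so the SNPs remain independent and Lemma~\ref{lem:rb} applies to each $j\in S$. The outcome error $\delta_j=y_j-\beta\gamma_j$ is unaffected by selection and is independent of $(e_j,h_j)$. By $H_0$ and Assumptions~\ref{as:normal} and~\ref{as:pleio},
\[
E\delta_j=0,\qquad E\delta_j^2\ge\sigma_{Y_j}^2,\qquad E|\delta_j|^3\le C.
\]

\medskip\noindent\textbf{Step 1}: Bound the summands.
Define the leverages $\ell_j^2=(1+g_j^2/d^2)/m$. Since $\sum g_j^2/(md^2)=1-d^{-2}\le1-K^{-2}=\kappa/K^2$,
\begin{equation}\label{eq:lev}
\sum\ell_j^2\le2,\qquad
\max\ell_j^2\le\frac1m+\frac{\varepsilon\kappa}{K^2}\to0.
\end{equation}
Substituting $x_j=\gamma_j+e_j$ and $x_j^2-s_j=\gamma_j^2+2\gamma_je_j+h_j$ into \eqref{eq:Psi} gives
\begin{equation}\label{eq:UW}
\begin{gathered}
\Psi_j(b)=(y_j-b\gamma_j)U_j-bW_j,\\[2pt]
U_j=\frac{w_j}{\sqrt m}\begin{pmatrix}1\\(g_j+e_j)/d\end{pmatrix},\qquad
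W_j=\frac{w_j}{\sqrt m}\begin{pmatrix}e_j\\(g_je_j+h_j)/d\end{pmatrix}.
\end{gathered}
\end{equation}
By Lemma~\ref{lem:rb} and $d\ge1$, we have $EW_j=0$ and $\|U_j\|_3+\|W_j\|_3\le C\ell_j$. The vectors $\Psi_j(\beta)=\delta_jU_j-\beta W_j$ are therefore independent and centered, with
\begin{equation}\label{eq:mom}
\|\Psi_j(\beta)\|_3\le C\ell_j,\qquad
E\Big|\sum\Psi_j(\beta)\Big|^2=E\sum|\Psi_j(\beta)|^2\le C.
\end{equation}

\medskip\noindent\textbf{Step 2}: Replace $\hat c$ by its mean.
Let $\theta=\sum w_j\gamma_j^2\ge m\kappa/C$, $T=\sum w_j\gamma_j$ and $c=(\theta-\bar\gamma T,\,-dT)^\top$. The differences
\[
\hat\theta-\theta=\sum w_j(2\gamma_je_j+h_j),\qquad \hat T-T=\sum w_je_j
\]
are centered, with variances at most $CmK^2$ and $Cm$. Also $E|s_j|=E|e_j^2-h_j|\le C$ and $s_j$ is independent of $y_j$, so $E|R|\le C\sum(1+|\gamma_j|)\le CmK$. Hence
\[
|\hat c-c|\le|\hat\theta-\theta|+K|\hat T-T|=O_P(K\sqrt m),\qquad
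R/\sqrt m=O_P(K\sqrt m).
\]
On the other hand, $\theta=(1,-\bar\gamma/d)\,c\le K|c|$ by the Cauchy--Schwarz inequality, so $K\sqrt m/|c|\le K^2\sqrt m/\theta\le Cr$. With $v=c/|c|$ and $\hat v=\hat c/|c|$, we conclude that
\begin{equation}\label{eq:v}
|\hat v-v|+\frac{|R|}{\sqrt m\,|c|}=O_P(r)=o_P(1).
\end{equation}

\medskip\noindent\textbf{Step 3}: Replace $\bR$ by $\beta$.
By Step 2, $\hat\theta/\theta=1+O_P(r)$. By \eqref{eq:Psi} and \eqref{eq:mom},
\[
\hat\theta\,(\bR-\beta)=\sum w_j\omega_j(\beta)=\sqrt m\,(\bar\gamma,\,d)\sum\Psi_j(\beta)=O_P(K\sqrt m).
\]
Thus $(\bR-\beta)^2=O_P\{K^2/(m\kappa^2)\}$. By \eqref{eq:UW}, $\Psi_j(\bR)-\Psi_j(\beta)=-(\bR-\beta)(\gamma_jU_j+W_j)$, and by \eqref{eq:lev},
\[
E\sum|\gamma_jU_j+W_j|^2\le C\Big(\sum\ell_j^2+m\kappa\max\ell_j^2\Big)
\le C\Big(2K^2+\frac{\varepsilon m\kappa^2}{K^2}\Big).
\]
Multiplying the two bounds yields
\begin{equation}\label{eq:plug}
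\sum|\Psi_j(\bR)-\Psi_j(\beta)|^2=O_P(r^2+\varepsilon)=o_P(1).
\end{equation}

\medskip\noindent\textbf{Step 4}: Apply the central limit theorem.
Let $\psi_j=v^\top\Psi_j(\beta)$. Then
\[
|\hat v^\top\Psi_j(\bR)-\psi_j|\le|\hat v|\,|\Psi_j(\bR)-\Psi_j(\beta)|+|\hat v-v|\,|\Psi_j(\beta)|,
\]
and the squares of the right-hand sides sum to $o_P(1)$ by \eqref{eq:mom}--\eqref{eq:plug}. Divide the numerator and denominator of \eqref{eq:rep} by $|c|$. Using \eqref{eq:mom} and \eqref{eq:v} in the numerator, and the triangle inequality in $\mathbb R^m$ in the denominator, we obtain
\begin{equation}\label{eq:self}
\ZME=\frac{\sum\psi_j+o_P(1)}{(\sum\psi_j^2)^{1/2}+o_P(1)}.
\end{equation}

Since $v=(v_1,v_2)^\top$ is a nonrandom unit vector, the $\psi_j$ are independent and centered. Put $B^2=\sum E\psi_j^2$ and $L=\sum E|\psi_j|^3$. Because $\delta_j$ is centered and independent of $(U_j,W_j)$, we have $E\psi_j^2\ge E\delta_j^2\,E(v^\top U_j)^2$. Lemma~\ref{lem:rb}, the identity $\sum g_j=0$ and the definition of $d$ now give
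\[
B^2\ge\frac1{Cm}\sum\Big\{\Big(v_1+\frac{v_2g_j}{d}\Big)^2+\frac{v_2^2}{d^2}\Big\}
=\frac{v_1^2+v_2^2}{C}=\frac1C .
\]
By \eqref{eq:lev} and \eqref{eq:mom}, $L\le C\sum\ell_j^3\le 2C\max\ell_j\to0$. Lyapunov's theorem states that $\sum\psi_j/B\xrightarrow{d}N(0,1)$ for any triangular array of independent centered variables with $L/B^3\to0$ \citep[Theorem~27.3]{billingsley1995}, so it applies here.

Finally, write $\psi_j^2=\min(\psi_j^2,1)+\max(\psi_j^2-1,0)$. The variance of the first term and the mean of the second are each at most $E|\psi_j|^3$. Hence $E|\sum\psi_j^2-B^2|\le\sqrt L+2L\to0$. Since $B$ is bounded away from zero, dividing the numerator and denominator of \eqref{eq:self} by $B$ and applying Slutsky's theorem gives $\ZME\xrightarrow{d}N(0,1)$. \qed

\section{The scale of the third moment in Assumption~\ref{as:pleio}}
\label{app:third}

This example is not part of the proof. It shows that the bound $E|\alpha_j|^3\le C$ cannot replace $E|\alpha_j|^3\le C\nu^3$. Fix $\lambda$ and $\eta$, let $p$ be even, and take $\beta=0$, $\sigma_{X_j}=\sigma_{Y_j}=\nu=p^{-2}$ and $\gamma_j=(-1)^jp\nu$. Let $\alpha_j=\pm\nu\sqrt p$ with probability $1/(2p)$ each, and $\alpha_j=0$ otherwise. Then $\tau_\alpha=\nu$ and $E|\alpha_j|^3=\nu^3\sqrt p\to0$. With probability tending to one, all SNPs are selected, in which case $\varepsilon=1/p$ and $\kappa_\lambda=p^2$. All other hypotheses of Theorem~\ref{thm:main} therefore hold.

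The derivation of \eqref{eq:self} needs only a bounded second moment of $\delta_j$, so it remains valid. Here $T=0$, so $v=(1,0)^\top$ and $\psi_j=\hat\Gamma_j/(\nu\sqrt p)$. The number of nonzero $\alpha_j$ converges in distribution to a Poisson variable $J$ with mean one. It follows that
\[
\ZME\xrightarrow{d}\frac{N_0+D_1+\cdots+D_J}{\sqrt{1+J}},
\]
where $N_0\sim N(0,1)$, the $D_i$ are symmetric random signs, and all these variables and $J$ are independent. The limit has fourth moment $3-2E\{J/(1+J)^2\}<3$, so it is not standard normal.

\end{document}
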